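\documentclass[11pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\mF{\mathbb{F}}
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}
\def\brho{\bm{\rho}}
\def\tbrho{\widetilde{\bm{\rho}}}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bD{\mathbf{D}}\def\bG{\mathbf{G}}
\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}\def\bK{\mathbf{K}}\def\bS{\mathbf{S}}
\def\bU{\mathbf{U}}\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}
\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\bg{\mathbf{g}}\def\bs{\mathbf{s}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bx{\mathbf{x}}
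\def\one{\mathbf{1}}
\def\cN{\mathcal{N}}\def\cQ{\mathcal{Q}}\def\cR{\mathcal{R}}
\def\trans{^\top}
\def\tod{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{Large dimensional Spearman's rank correlation matrices: How much independence the central limit theorem needs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of independence among features that is needed in the central limit theorem of Chen and Wang [arXiv:2411.15861] for linear spectral statistics of Spearman's correlation matrices. The observations are i.i.d.\ with continuous marginals, and the dimension is proportional to the sample size. The theorem holds, with the same mean and variance, whenever every six features are independent. We construct five-wise independent features for which it fails. Under four-wise independence, it holds if and only if the off-diagonal entries of the Gram matrix of the ranks tend to zero uniformly in probability, and in general the subsequential limits are sums of a Gaussian variable and an independent Poisson integral. These results extend to the improved Spearman's correlation matrix. As an application, the worst asymptotic size of the $\ell_2$ test of small nominal level $\alpha$, over five-wise independent populations and all dimension ratios, has order $1/\log(1/\alpha)$.
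\end{abstract}

\section{Introduction}
Spearman's rank correlation matrix is a standard description of the dependence in multivariate data when no moment assumptions are available. We study it for $n$ i.i.d.\ observations of $p$ features with continuous marginal distributions, in the regime
\begin{align}
n\to\infty,\qquad y_n=p/n\to y\in(0,\infty).\label{regime}
\end{align}

For completely independent features its spectrum is well understood. \cite{BZ} showed that the limiting spectral distribution is the Mar\v{c}enko--Pastur (MP) law. \cite{BLPZ} proved a central limit theorem (CLT) for polynomial linear spectral statistics (LSS). Using the method of \cite{BS}, \cite{CW} obtained the CLT for analytic test functions, extended it to the improved Spearman's correlation of \cite{Hoe}, and derived four tests from it. For dependent features, limiting spectral distributions were found by \cite{WW} and \cite{BBES}.

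The tests of \cite{CW} address the hypothesis that the population correlation matrix is the identity, which concerns pairs of features. They are calibrated under joint independence of all $p$ features. A natural scale lies between the two: the features are \emph{$k$-wise independent} if any $k$ of them are independent. It is not evident that any fixed $k$ is enough for the CLT. High moments of a polynomial LSS involve arbitrarily many features at once, and the log-determinant involves all of them. Moreover, the existing proofs treat the columns of the rank matrix as independent permutations. Under $k$-wise independence, neither its rows nor its columns need be independent.

The closest earlier work comes from coding theory. A uniformly chosen word of a binary linear code with dual distance $k+1$ has $k$-wise independent coordinates. Following \cite{BT}, \cite{XX} proved the MP law for Gram matrices of independent codewords when the dual distance is at least $5$. \cite{CX} proved a CLT for the LSS of these matrices when it is at least $7$, and showed that $6$ is not enough. Thus the orders four and six have appeared before, for linear codes and without ranks, and our examples also take their signs from classical codes. For sample covariance matrices with more general dependence, \cite{YZ} prove a CLT under moment conditions on quadratic forms, and give a counterexample built from rare large entries. For Pearson's correlation matrices of heavy-tailed independent data, Poisson-type limits were found by \cite{HHS} for the trace of the square and by \cite{LLLXZ} for outlying eigenvalues.

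In this paper we treat ranks drawn from an arbitrary four-wise independent population. We replace the observations one at a time, as in the Lindeberg method \citep{Cha}, and approximate the effect of a replacement by functions of few coordinates, an idea familiar from work on bounded independence \citep{DKN}. Two difficulties arise. First, a new observation changes the ranks of all the others. An exact update formula shows that this change acts on each feature separately. Second, the fourth moment of a quadratic form, which the usual arguments require, involves eight features. We use the randomness of the matrix in the quadratic form instead, and show that its large deviations come from a single other observation that resembles the new one.

Our results, all in the regime \eqref{regime}, are the following.
\begin{enumerate}
\item The CLTs for Spearman's and improved Spearman's correlation matrices hold for every six-wise independent population. For every $y$, they fail for an explicit five-wise independent population with a density.
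\item Under four-wise independence we identify the subsequential limits of the LSS and give a necessary and sufficient condition for the CLT. Under three-wise independence even the MP law can fail.
\item The four tests of \cite{CW} have asymptotic power equal to their level against every six-wise independent alternative. Over five-wise independent populations and all $y$, the worst asymptotic size of their $\ell_2$ tests has order $1/\log(1/\alpha)$ as the nominal level $\alpha$ tends to zero.
\end{enumerate}

Section 2 fixes notation and recalls the independent case. Section 3 states the main results, Section 4 applies them to testing, and Section 5 discusses what remains open. The proofs are in Section 6, with auxiliary lemmas in the Appendix.

\section{Preliminary results}
Throughout, $\bX_1,\ldots,\bX_n\in\mR^p$ are i.i.d., their marginal distribution functions $F^{(1)},\ldots,F^{(p)}$ are continuous, and \eqref{regime} holds, possibly along a subsequence of sample sizes. The population may depend on $n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms.

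With signs taken entrywise, $\bs_i=\sum_k\sign(\bX_i-\bX_k)$ is twice the centered rank vector of the $i$th observation. Spearman's matrix and its Gram matrix are
\begin{align*}
\brho_n=\frac{3}{n(n^2-1)}\sum_{i=1}^n\bs_i\bs_i\trans,\qquad
\bg_n=(g_{ik})=\frac{3}{p(n^2-1)}\big(\bs_i\trans\bs_k\big)_{n\times n}.
\end{align*}
Kendall's matrix and the improved Spearman's matrix are
\begin{align*}
\bK_n=\frac1{n(n-1)}\sum_{i\ne k}\sign(\bX_i-\bX_k)\sign(\bX_i-\bX_k)\trans,\qquad
\tbrho_n=\frac{(n+1)\brho_n-3\bK_n}{n-2}.
\end{align*}

Let $F_y$ be the MP law. For $z\in\mC^+$, its Stieltjes transform $m=m(z)$ is the only solution in $\mC^+$ of
\begin{align}
m=\Big(\frac1{1+ym}-z\Big)^{-1}.\label{mp}
\end{align}
If $z=1+y+\sqrt y\,(w+1/w)$ with $|w|<1$, then
\begin{align}
m=-\frac{w}{\sqrt y\,(1+\sqrt y\,w)},\qquad \frac{ym}{1+ym}=-\sqrt y\,w.\label{mw}
\end{align}
For a real function $f$, the centered LSS are
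\begin{align*}
T(f)=\tr f(\brho_n)-p\int f\,dF_{y_n},\qquad \widetilde T(f)=\tr f(\tbrho_n)-p\int f\,dF_{y_n}.
\end{align*}
Put $I_y=[(1-\sqrt y)^2,(1+\sqrt y)^2]$ for $y\le1$ and $I_y=[0,(1+\sqrt y)^2]$ for $y>1$. We say that $f$ is analytic near an interval if it is analytic on an open interval containing it. We use the following result on the independent case, in which the law of the ranks does not depend on the marginals.

\begin{thm}[Theorems 3.2 and 4.1 and Lemma 6.1 of \citealp{CW}]\label{thm:CW}
Suppose that the features are completely independent. Then any fixed neighborhood of $I_y$ contains all eigenvalues of $\brho_n$ with probability tending to one. For $f$ analytic near $I_y$,
\begin{align}
T(f)\tod N(\mu_f,\sigma_f^2),\label{clt}
\end{align}
where $\mu_f$ and $\sigma_f^2$ depend only on $f$ and $y$. In particular $\mu_{x^2}=y^2-y$ and $\sigma^2_{x^2}=4y^2$, and for $y<1$,
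\begin{align*}
\mu_{\log}=\tfrac32\log(1-y)+2y,\qquad \sigma_{\log}^2=-2\log(1-y)-2y.
\end{align*}
\end{thm}
Since $T$ is linear, joint convergence for several test functions follows from convergence for each one. We therefore state our results for a single $f$.

\section{Main results}
\subsection{Gram matrix}
Let $\bu_i\in\mR^p$ have entries $u_{ij}=\sqrt3\,(2F^{(j)}(X_{ij})-1)$. They are uniform on $[-\sqrt3,\sqrt3]$ and almost surely have the same ranks as the data. Define the \emph{overlap} of two observations, and a measure on $(0,1]$, by
\begin{align*}
\theta_{ik}=\frac1p\bu_i\trans\bu_k,\qquad \nu_n(B)=\binom n2P\big(\theta_{12}^2\wedge1\in B\big).
\end{align*}
Thus $\nu_n$ counts the expected number of pairs of observations with a given squared overlap. Four-wise independence gives $\E\theta_{12}^4=O(n^{-2})$, so
\begin{align}
\sup_n\int t^2\,d\nu_n(t)<\infty.\label{numass}
\end{align}
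Every subsequence of $(\nu_n)$ therefore has a further subsequence that converges vaguely on $(0,1]$. The CLT will depend on the condition
\begin{align}
\max_{i\ne k}|g_{ik}|\to0\quad\text{in probability}.\label{G}
\end{align}

\begin{lem}\label{lem:gram}
For four-wise independent features, \eqref{G} is equivalent to $n^2\E\theta_{12}^6\to0$, and also to $\nu_n\to0$ vaguely. It always holds for six-wise independent features.
\end{lem}

\subsection{Spearman's rank correlation matrix}
We first describe the change in an LSS caused by one pair of observations with squared overlap $t\in[0,1]$. Put $J_y=I_y$ for $y\le1$ and $J_y=[0,2+2y]$ for $y>1$. When $yt\ge1$, let
\begin{align*}
\lambda_\pm(t)=1+y\pm\big(y\sqrt t+1/\sqrt t\big)\in J_y.
\end{align*}
For $f$ continuous on $J_y$, define
\begin{align}
\phi_f(t)={}&\frac1\pi\int_0^\pi f(1+y+2\sqrt y\cos\vartheta)
\Big(\frac{1-y^2t^2}{1-2yt\cos2\vartheta+y^2t^2}-1\Big)d\vartheta\notag\\
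&+\iota\,\big(f(\lambda_+(t))+f(\lambda_-(t))\big),\label{phi}
\end{align}
where the second line is absent for $yt<1$, $\iota=1/2$ for $yt=1$, and $\iota=1$ for $yt>1$. Let
$c_l(f)=\pi^{-1}\int_0^\pi f(1+y+2\sqrt y\cos\vartheta)\cos(l\vartheta)\,d\vartheta$. By Lemma \ref{lem:phi},
\begin{align}
\phi_f(t)=2\sum_{l\ge1}c_{2l}(f)(yt)^l\qquad\text{if $yt<1$ or $f$ is a polynomial.}\label{series}
\end{align}
For example, $\phi_{x^2}(t)=2y^2t$, and $\phi_{\log}(t)=\log(1-y^2t)$ for $y<1$. Finally, let
\begin{align*}
\Psi_f(t)=e^{\ii\phi_f(t)}-1-\ii\phi_f'(0)t-\tfrac12\big(\ii\phi_f''(0)-\phi_f'(0)^2\big)t^2 .
\end{align*}
This is a Taylor remainder of order $t^3$, that is, of order six in the overlap.

\begin{thm}\label{thm:compare}
Suppose that the features are four-wise independent, and let $\E_0$ denote expectation under complete independence. For every real $f\in C_c^\infty(\mR)$, the function $\Psi_f$ is continuous on $[0,1]$, $|\Psi_f(t)|\le Ct^3$, and
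\begin{align*}
\E e^{\ii T(f)}=\E_0e^{\ii T(f)}\cdot\exp\Big(\int\Psi_f\,d\nu_n\Big)+o(1).
\end{align*}
\end{thm}

So the population affects the limit only through the law of one overlap. This yields an exact criterion for the CLT.

\begin{thm}\label{thm:iff}
Suppose that the features are four-wise independent.
\begin{enumerate}[(i)]
\item If \eqref{G} holds, then all conclusions of Theorem \ref{thm:CW} hold. In particular, they hold for six-wise independent features.
\item If \eqref{clt} holds for one function $f$ analytic near $J_y$ with $c_2(f)\ne0$, then \eqref{G} holds. This applies to $f(x)=x^2$, and to $f=\log$ when $y<1$.
\end{enumerate}
\end{thm}

The next theorem describes the limits when \eqref{G} is dropped.

\begin{thm}\label{thm:limit}
Suppose that the features are four-wise independent. Then any fixed neighborhood of $J_y$ contains all eigenvalues of $\brho_n$ with probability tending to one. Suppose also that $\nu_n\to\nu$ vaguely on $(0,1]$, and let $\cN$ be a Poisson process with intensity $\nu$.
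\begin{enumerate}[(i)]
\item For $f$ analytic near $J_y$,
\begin{align*}
T(f)\tod Z_f+\int\phi_f\,d(\cN-\nu),
\end{align*}
where $Z_f$ is Gaussian and independent of $\cN$, with
\begin{align*}
\E Z_f&=\mu_f+\int\big(\phi_f(t)-\phi_f'(0)t-\tfrac12\phi_f''(0)t^2\big)d\nu(t),\\
\var Z_f&=\sigma_f^2-\phi_f'(0)^2\int t^2d\nu(t).
\end{align*}
\item If $1/y<t<1$ and $\nu(\{t\})=0$, then the number of eigenvalues above $\lambda_+(t)$ converges in law to a Poisson variable with mean $\nu((t,1])$.
\end{enumerate}
\end{thm}

We now show that neither six nor four can be lowered. Let $p=2^d$, index the features by the field $\mF$ with $p$ elements, and let $\Tr:\mF\to\{0,1\}$ be the trace. Take independent uniform variables $a,b\in\mF$, $e\in\{0,1\}$ and $V_j\in[0,\sqrt3]$, $j\in\mF$. Consider the two populations
\begin{align}
X_j&=(-1)^{e+\Tr(aj+bj^3)}V_j,\qquad j\in\mF,\label{ex5}\\
X_j&=(-1)^{e+\Tr(aj)}V_j,\qquad j\in\mF.\label{ex3}
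\end{align}
Both have densities on $\mR^p$. The signs are the standard constructions from dual BCH and Hadamard codes; see \cite{ABI}.

\begin{thm}\label{thm:example}
Let $p=2^d\to\infty$ and $p/n\to y\in(0,\infty)$.
\begin{enumerate}[(i)]
\item The features \eqref{ex5} are five-wise independent, and $\nu_n$ converges vaguely to the point mass of weight $1/(2y^2)$ at $9/16$. Let $M$ be Poisson with mean $1/(2y^2)$. Then, with independent summands,
\begin{align}
T(x^2)\tod N\Big(y^2-y,\frac{431}{128}y^2\Big)+\frac98y^2\,(M-\E M),\label{exl2}
\end{align}
and for $y<1$,
\begin{align*}
T(\log)\tod N\Big(\mu_{\log}+\frac9{32}+\frac{81y^2}{1024},\ \sigma_{\log}^2-\frac{81y^2}{512}\Big)+M\log\Big(1-\frac{9y^2}{16}\Big).
\end{align*}
Neither limit is Gaussian. If $y>16/9$, then for every small fixed $\delta>0$ the largest eigenvalue is within $\delta$ of $7/3+7y/4>(1+\sqrt y)^2$ with probability tending to $1-e^{-1/(2y^2)}$.
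\item The features \eqref{ex3} are three-wise independent. For every $L$ there is $c>0$ such that, with probability tending to one, at least $cp$ eigenvalues of $\brho_n$ exceed $L$.
\end{enumerate}
\end{thm}

\begin{remark}
Under five-wise independence,
\begin{align*}
p^6\,\E\theta_{12}^6=\sum_{j_1,\ldots,j_6\ \mathrm{distinct}}\big(\E u_{1j_1}\cdots u_{1j_6}\big)^2+O(p^3),
\end{align*}
because the terms with a repeated index are those of the independent case. The CLT then holds exactly when this sum is $o(p^4)$. In particular, it survives any $o(p^4)$ dependent sextuples of features.
\end{remark}

\begin{remark}
Some restriction on $f$ is needed in Theorem \ref{thm:iff}(ii). If $f$ is analytic near $J_y$ and $f(1+y+x)$ is odd in $x$, then $\phi_f=0$. For such $f$, \eqref{clt} holds under four-wise independence alone.
\end{remark}

\subsection{Improved Spearman's correlation matrix}
Hoeffding's correction shifts an LSS by the same constant as under complete independence.

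\begin{thm}\label{thm:improved}
Suppose that the features are four-wise independent. Let $f$ be analytic near $J_y$, or only near $I_y$ if \eqref{G} holds. Then, in probability,
\begin{align*}
\|\tbrho_n-\brho_n\|\to0,\qquad \widetilde T(f)-T(f)\to y\int(x-1)f'(x)\,dF_y(x).
\end{align*}
Consequently, Theorems \ref{thm:iff}, \ref{thm:limit} and \ref{thm:example}(i) hold for $\tbrho_n$, with this constant added to the limits of the LSS.
\end{thm}
The constant is $2y^2$ for $f(x)=x^2$ and $-y^2/(1-y)$ for $f=\log$, in agreement with \cite{CW}.

\section{Application}
Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. The two $\ell_2$ tests of \cite{CW} reject when
\begin{align*}
T(x^2)>y_n^2-y_n+2y_nz_\alpha,\qquad\text{respectively}\qquad \widetilde T(x^2)>3y_n^2-y_n+2y_nz_\alpha.
\end{align*}
Their two tests based on Stein's loss, for $y<1$, reject when $T(\log)$ or $\widetilde T(\log)$ is below the lower $\alpha$ quantile of its Gaussian limit, evaluated at $y_n$. Every population in the next theorem has the identity as its Spearman correlation matrix.

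\begin{thm}\label{thm:tests}
Let $0<\alpha\le0.1$.
\begin{enumerate}[(i)]
\item For six-wise independent features, each of the four tests rejects with probability tending to $\alpha$.
\item For four-wise independent features, the rejection probability of each $\ell_2$ test has upper limit at most $1/(1+z_\alpha^2)$.
\item For the five-wise independent features \eqref{ex5} with $y=2z_\alpha$, the rejection probability of each $\ell_2$ test has limit at least $1/(17z_\alpha^2)$.
\end{enumerate}
\end{thm}

Since $z_\alpha^2\sim2\log(1/\alpha)$, parts (ii) and (iii) determine the order of the worst asymptotic size. For instance, a test of nominal level $10^{-6}$ can have asymptotic size above $2.5\times10^{-3}$. A calibration that is valid for all five-wise independent populations and all $y$ needs a critical value of order $\alpha^{-1/2}$, as given by Chebyshev's inequality.

If the null hypothesis is complete independence, part (i) is a limit on power. Consider the following version of the polynomial construction of \cite{Jof}. Let $\omega_0,\ldots,\omega_5$ be independent and uniform on $[0,1]$, and put
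\begin{align*}
X_j=\omega_0+\omega_1j+\cdots+\omega_5j^5\pmod 1,\qquad j=1,\ldots,p.
\end{align*}
Every nontrivial Fourier coefficient of six of these variables vanishes, because Vandermonde matrices are nonsingular. So they are six-wise independent. All $p$ features are functions of six random numbers, yet the four tests have asymptotic power $\alpha$.

\section{Discussion}
For $k$-wise independent features in the regime \eqref{regime}, the results can be summarized as follows.
\begin{itemize}
\item For $k\le3$, the MP law can fail.
\item For $k=4,5$, the LSS of functions analytic near $J_y$ are tight. Pairs of similar observations can add a Poisson component to them. They can also create eigenvalues away from $I_y$, but only if $y>1$.
\item For $k\ge6$, the LSS have the same limits as under complete independence.
\end{itemize}

We have not determined which measures $\nu$ can occur. Theorem \ref{thm:limit} with $f(x)=x^2$ gives $y^2\int t^2d\nu\le1$, while \eqref{ex5} attains $81/512$. We also do not know whether the bound $2+2y$ on the largest eigenvalue for $y>1$ is sharp.

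\section{Proof}
\subsection{Strategy and proof of Theorem \ref{thm:compare}}
Fix a real $f\in C_c^\infty(\mR)$. Call a random vector \emph{admissible} if any four of its coordinates are independent and uniform on $[-\sqrt3,\sqrt3]$. Put $N=n-1$. In Sections 6.1--6.3, $\bu,\bu_1,\ldots,\bu_N$ are independent admissible vectors, possibly with different laws, and $\brho$ is their Spearman's matrix. All estimates are uniform over these laws. We write $\E_{\bu}$ for integration over $\bu$ alone.

A function has \emph{degree at most $d$} if it is a finite sum of bounded functions, each depending on at most $d$ coordinates of $\bu$ and arbitrarily on $\bu_1,\ldots,\bu_N$. If $d\le4$, its $\E_{\bu}$-expectation is the same for every admissible law of $\bu$.

\medskip\noindent\textbf{Adding one observation.}
Let $\kappa^2=3/(n(n^2-1))$. Let $\bY$ and $\bS$ be the $N\times p$ matrices whose $k$th rows are $\kappa\sum_{l\le N}\sign(\bu_k-\bu_l)$ and $\sign(\bu_k-\bu)$, and put
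\begin{align*}
\bD=\kappa\Big(\bI_N-\frac1N\one\one\trans\Big)\bS,\qquad \bv=-\kappa\sqrt{n/N}\,\bS\trans\one .
\end{align*}
By definition, $\brho=(\bY+\kappa\bS)\trans(\bY+\kappa\bS)+\kappa^2\bS\trans\one\one\trans\bS$. Since $\one\trans\bY=\one\trans\bD=0$, this becomes
\begin{align}
\brho=(\bY+\bD)\trans(\bY+\bD)+\bv\bv\trans.\label{update}
\end{align}
Here $\bY$ does not depend on $\bu$. The $j$th column of $\bD$ and the entry $v_j$ depend on $\bu$ only through its $j$th coordinate, and $|v_j|\le\sqrt{3/n}$.

\medskip\noindent\textbf{A smooth functional.}
Write $\eta=\Im z$. We apply the Helffer--Sj\"ostrand formula \citep[Chapter 8]{DS} to $f'$, take real parts and reflect the lower half plane. This gives a number $L$ and a complex measure $\omega$ on $\{z\in\mC^+:|z|\le L/2\}$ such that
\begin{align}
f'(x)=\Re\int\frac{\omega(dz)}{x-z},\qquad \int\eta^{-r}\,d|\omega|<\infty\quad\text{for all }r\ge0.\label{HS}
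\end{align}
The function $f$ has a representation of the same kind. For $h$ analytic on $\mC^+$, put
\begin{align*}
\|h\|_*^2=\int_{z\in\mC^+,\,|z|<L}|h(z)|^2\eta^6\,d^2z.
\end{align*}
The mean value property gives $|h(z)|\le C\eta^{-4}\|h\|_*$ for $|z|\le L/2$.

Let $\cQ$ be the convex set of analytic $q$ with $\|q\|_*<\infty$ and $\Im(zq(z))\ge0$. For $q\in\cQ$, the value $1+q(z)$ avoids $(-\infty,0]$ and has modulus at least $\eta/|z|$. Using the principal logarithm, define
\begin{align*}
\Lambda(q)=\Re\int\log(1+q(z))\,\omega(dz).
\end{align*}
Its derivatives are given by the multilinear forms
\begin{align*}
\Lambda^{(r)}(q)[h_1,\ldots,h_r]=(-1)^{r-1}(r-1)!\,\Re\int\frac{h_1\cdots h_r}{(1+q)^r}\,d\omega .
\end{align*}
By \eqref{HS}, these are bounded by $C_r\|h_1\|_*\cdots\|h_r\|_*$, uniformly on $\cQ$.

For $q,q+h\in\cQ$, let $g(s)=\exp(\ii\Lambda(q+sh)-\ii\Lambda(q))$ and
\begin{align*}
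\cR(q,h)=g(1)-1-g'(0)-\tfrac12g''(0)=\tfrac12\int_0^1(1-s)^2g'''(s)\,ds.
\end{align*}
The bounds on the first four derivatives of $\Lambda$ give, for $h,h'$ in a bounded set,
\begin{align}
|\cR(q,h)|&\le C\|h\|_*^3,\notag\\
|\cR(q,h)-\cR(q',h')|&\le C\|q-q'\|_*\|h\|_*^3+C\|h-h'\|_*\big(\|h\|_*+\|h'\|_*\big)^2.\label{Rlip}
\end{align}

Integrating \eqref{HS} shows that $f(x)-\Re\int\log(x-z)\,\omega(dz)$ is constant. Hence the determinant formula for a rank one perturbation gives, for positive semidefinite $\bB$,
\begin{align}
\tr f(\bB+\bv\bv\trans)-\tr f(\bB)=\Lambda\big(\bv\trans(\bB-z)^{-1}\bv\big).\label{rankone}
\end{align}
The branches of the logarithms agree, as one sees by letting $z\to\ii\infty$. Next put
\begin{align*}
q_0=ym,\qquad \tau=\frac{y^2m^2}{1+ym}.
\end{align*}
By \eqref{mw}, $|\tau|\le C/\eta$. Both $q_0$ and $q_0-\tau=(q_0+|q_0|^2)/|1+q_0|^2$ lie in $\cQ$. Lemma \ref{lem:phi} gives $\phi_f(t)=\Lambda(q_0-t\tau)-\Lambda(q_0)$, and therefore
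\begin{align}
\Psi_f(t)=\cR(q_0,-t\tau),\qquad 0\le t\le1.\label{PsiR}
\end{align}
In particular, $\Psi_f$ is continuous, $|\Psi_f(t)|\le Ct^3$ and $|\phi_f(t)|\le Ct$.

\medskip\noindent\textbf{The two main lemmas.}
Let
\begin{align*}
\bG=(\bY\trans\bY-z)^{-1},\qquad q=\bv\trans\bG\bv,\qquad \bar q=\E_{\bu}q,\qquad \varepsilon=q-\bar q.
\end{align*}
We have $|\varepsilon(z)|\le C/\eta$, and Lemma \ref{lem:forms} gives $\E_{\bu}|\varepsilon(z)|^2\le C/(n\eta^2)$. Thus
\begin{align}
\|\varepsilon\|_*\le C,\qquad \E_{\bu}\|\varepsilon\|_*^2\le C/n.\label{eps}
\end{align}
Put $\theta_k=\bu\trans\bu_k/p$, $t_k=\theta_k^2\wedge1$, $t_*=\max_kt_k$ and $t_{*k}=\max_{l\ne k}t_l$. The $t_k$ are independent given $\bu$, and by Lemma \ref{lem:forms},
\begin{align}
\E(\theta_k^4\mid\bu)\le Cn^{-2},\qquad \E(\theta_k^4\mid\bu_k)\le Cn^{-2},\qquad \E(t_*^2\mid\bu)\le C/n.\label{tb}
\end{align}

The first lemma isolates the only term that is not determined by four-wise independence.

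\begin{lem}\label{lem:expand}
There are a real function $T_0$ of $\bu_1,\ldots,\bu_N$ and a function $\Pi$ of degree at most four, neither depending on the law of $\bu$, such that
\begin{align*}
\E\big|e^{\ii\tr f(\brho)}-e^{\ii T_0}\big|\le Cn^{-1/2},\qquad
\E\big|e^{\ii\tr f(\brho)}-e^{\ii T_0}\big(\Pi+\cR(\bar q,\varepsilon)\big)\big|\le Cn^{-5/4}.
\end{align*}
\end{lem}

The second shows that large values of $\varepsilon$ are caused by the largest overlap.

\begin{lem}\label{lem:jump}
We have $\E\|\bar q-q_0\|_*\to0$ and $\E\|\varepsilon+t_*\tau\|_*^4=o(1/n)$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Apply \eqref{Rlip} to $(\bar q,\varepsilon)$ and $(q_0,-t_*\tau)$. The variable $\|\varepsilon\|_*+t_*\|\tau\|_*$ is bounded and has second moment $O(1/n)$, so its moment of order $8/3$ is also $O(1/n)$. By \eqref{PsiR}, \eqref{eps}, H\"older's inequality and Lemma \ref{lem:jump},
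\begin{align*}
\E|\cR(\bar q,\varepsilon)-\Psi_f(t_*)|
\le\frac Cn\E\|\bar q-q_0\|_*+Cn^{-3/4}\big(\E\|\varepsilon+t_*\tau\|_*^4\big)^{1/4}=o(1/n).
\end{align*}
All indices except possibly one satisfy $t_k\le t_{*k}$. Hence, by \eqref{tb},
\begin{align*}
\E\Big|\Psi_f(t_*)-\sum_k\Psi_f(t_k)\Big|\le C\sum_k\E t_k^2t_{*k}\le Cn^{-3/2}.
\end{align*}
The variables $\E_{\bu}\Psi_f(t_k)$ are independent and bounded by $Cn^{-2}$, so their sum has standard deviation $O(n^{-3/2})$. Lemma \ref{lem:expand} now gives
\begin{align}
\E e^{\ii\tr f(\brho)}=\E\big(e^{\ii T_0}\Pi\big)+\E e^{\ii T_0}\sum_{k=1}^N\E\Psi_f(t_k)+o(1/n).\label{onerow}
\end{align}
The first term on the right does not depend on the law of $\bu$. If $\bu$ or $\bu_k$ has completely independent coordinates, then $\E\theta_k^6\le Cp^{-3}$, so $\E\Psi_f(t_k)=O(n^{-3})$.

Let $\chi_r$ be the value of $\E e^{\ii\tr f(\brho)}$ when $r$ of the observations come from the population and the other $n-r$ have completely independent coordinates. Put $\psi_n=\E\Psi_f(\theta_{12}^2\wedge1)=O(n^{-2})$, computed under the population. Apply \eqref{onerow} with both laws for the $r$th observation and subtract. Since $\E e^{\ii T_0}=\chi_{r-1}+O(n^{-1/2})$, we obtain
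\begin{align*}
\chi_r=\chi_{r-1}\big(1+(r-1)\psi_n\big)+o(1/n),
\end{align*}
uniformly in $1\le r\le n$. Each factor is $1+O(1/n)$, so iteration yields
$\chi_n=\chi_0\exp\big(\binom n2\psi_n\big)+o(1)$. It remains to multiply by $\exp(-\ii p\int f\,dF_{y_n})$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:expand}}
\textbf{Step 1. Size of $\bD$.}
Each column of $\bD$ has length at most $\kappa\sqrt N\le C/n$, so $\|\bD\|_F^2\le C/n$. The spectral norm is smaller. Given $\bu$, the rows of $\bS$ are independent, with common mean $-\bu/\sqrt3$ and with diagonal covariance matrices bounded by $\bI_p$. Let $\bS_0$ be $\bS$ minus its conditional mean. Then $\|\bD\|\le\kappa\|\bS_0\|$, and
\begin{align}
\E\|\bD\|^4\le\kappa^4\,\E\|\bS_0\bS_0\trans\|_F^2\le\kappa^4(16Np^2+N^2p)\le Cn^{-3}.\label{Dop}
\end{align}

\noindent\textbf{Step 2. Expansion in $\bD$.}
Let $\bY_s=\bY+s\bD$ and $\bG_s=(\bY_s\trans\bY_s-z)^{-1}$. The matrix
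\begin{align*}
\begin{pmatrix}-z\bI_p&\bY_s\trans\\ \bY_s&-\bI_N\end{pmatrix}^{-1}
=\begin{pmatrix}\bG_s&\bG_s\bY_s\trans\\ \bY_s\bG_s&\bY_s\bG_s\bY_s\trans-\bI_N\end{pmatrix}
\end{align*}
has norm at most $C/\eta$ for bounded $z$, by the singular value decomposition of $\bY_s$. It is the inverse of an affine function of $s$. Differentiating gives
\begin{align}
\|\partial_s^r\bG_s\|\le C\eta^{-r-1}\|\bD\|^r\quad(r=1,2),\qquad
|\tr\partial_s^r\bG_s|\le C\eta^{-r-1}\|\bD\|_F^r\quad(r=2,3).\label{der}
\end{align}
The trace bounds and the representation \eqref{HS} for $f$ itself yield
\begin{align*}
\tr f(\bY_1\trans\bY_1)=\tr f(\bY\trans\bY)+A_1+A_2+O(n^{-3/2}),
\end{align*}
where $A_1=2\tr\big(f'(\bY\trans\bY)\bY\trans\bD\big)$, and $A_2$ is a quadratic form in $\bD$ with $|A_2|\le C/n$. Since $\|\bY f'(\bY\trans\bY)\|\le C$, the variable $A_1$ is a sum of $p$ terms bounded by $C/n$, one for each coordinate of $\bu$. By four-wise independence, $\xi=A_1-\E_{\bu}A_1$ satisfies $\E\xi^4\le Cn^{-2}$.

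Let $\dot q=\bv\trans(\partial_s\bG_s|_{s=0})\bv$, which has degree at most three. By \eqref{der}, $\|\dot q\|_*\le C\|\bD\|$ and $\|\bv\trans\bG_1\bv-q-\dot q\|_*\le C\|\bD\|^2$. Consequently,
\begin{align*}
\Lambda(\bv\trans\bG_1\bv)=\Lambda(q)+\Lambda'(\bar q)[\dot q]+O\big(\|\bD\|^2+\|\bD\|\,\|\varepsilon\|_*\big).
\end{align*}
Define the real variables
\begin{gather*}
T_0=\tr f(\bY\trans\bY)+\E_{\bu}A_1+\Lambda(\bar q),\\
B=A_2+\Lambda'(\bar q)[\dot q],\qquad \ell=\Lambda(q)-\Lambda(\bar q).
\end{gather*}
Since $A_1$ and $q$ have degree at most two, $T_0$ and $\bar q$ do not depend on the law of $\bu$. Combining \eqref{update}, \eqref{rankone}, \eqref{eps} and \eqref{Dop}, we get
\begin{align}
\E\big|\tr f(\brho)-T_0-\xi-B-\ell\big|\le Cn^{-5/4},\qquad \E B^2\le Cn^{-3/2},\qquad |\ell|\le C\|\varepsilon\|_*.\label{decomp}
\end{align}
This proves the first estimate of the lemma.

\medskip\noindent\textbf{Step 3. Expansion of the exponential.}
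Put $\ell_1=\Lambda'(\bar q)[\varepsilon]$ and $\ell_2=\frac12\Lambda''(\bar q)[\varepsilon,\varepsilon]$. The degrees of $\xi,\ell_1,B,\ell_2$ are at most $1,2,3,4$, respectively. Hence
\begin{align*}
\Pi=1+\ii(\xi+B+\ell_1+\ell_2)-\tfrac12(\xi+\ell_1)^2
\end{align*}
has degree at most four. By the definition of $\cR$,
\begin{align*}
e^{\ii\ell}=1+\ii\ell_1+\ii\ell_2-\tfrac12\ell_1^2+\cR(\bar q,\varepsilon).
\end{align*}
Multiplying by the Taylor expansions of $e^{\ii\xi}$ and $e^{\ii B}$ gives
\begin{align*}
&\big|e^{\ii(\xi+B+\ell)}-\Pi-\cR(\bar q,\varepsilon)\big|\\
&\qquad\le C\Big(B^2+|B|\big(|\xi|+\|\varepsilon\|_*\big)+|\xi|^3+\xi^2\|\varepsilon\|_*+|\xi|\,\|\varepsilon\|_*^2\Big).
\end{align*}
For the last term, \eqref{eps} gives
\begin{align*}
\E|\xi|\,\|\varepsilon\|_*^2\le(\E\xi^4)^{1/4}\big(\E\|\varepsilon\|_*^{8/3}\big)^{3/4}\le Cn^{-5/4}.
\end{align*}
The other terms have expectation $O(n^{-5/4})$ by the Cauchy--Schwarz inequality. Together with \eqref{decomp}, this proves the second estimate.\qed

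\subsection{Proof of Lemma \ref{lem:jump}}
The bounds preceding \eqref{eps}, together with \eqref{tb}, give $|\bar q-q_0|\le C/\eta$ and $n\E|\varepsilon+t_*\tau|^4\le C\eta^{-4}$. By Jensen's inequality and dominated convergence, it suffices to prove for each fixed $z\in\mC^+$ that
\begin{align}
\E|\bar q-q_0|^2\to0,\qquad \E|\varepsilon+t_*\tau|^4=o(1/n).\label{pointwise}
\end{align}
In this subsection, constants may depend on $z$.

\medskip\noindent\textbf{Step 1. Removing the ranks.}
Put $\bx=\bu/\sqrt n$ and $\bx_k=\bu_k/\sqrt n$. Let $\bU$ have rows $\bx_1,\ldots,\bx_N$, and define
\begin{align*}
\bH=(\bU\trans\bU-z)^{-1},\qquad \varepsilon'=\bx\trans\bH\bx-n^{-1}\tr\bH.
\end{align*}
With $\delta_n$ as in Lemma \ref{lem:ranks}, all entries of $\bv-\bx$ and $\bY-\bU$ are bounded by $C\delta_n/\sqrt n$. The identity
\begin{align*}
\bG-\bH=-\bG\bY\trans(\bY-\bU)\bH-\bG(\bY-\bU)\trans\bU\bH
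\end{align*}
gives $\|\bG-\bH\|_F\le C\sqrt n\,\delta_n$. Now
\begin{align*}
q-\bx\trans\bH\bx=(\bv-\bx)\trans\bG(\bv+\bx)+\bx\trans(\bG-\bH)\bx.
\end{align*}
By Lemma \ref{lem:forms}, it follows that $|\bar q-n^{-1}\tr\bH|\le C\delta_n$ and $\E_{\bu}|\varepsilon-\varepsilon'|^2\le C\delta_n^2/n$. Lemmas \ref{lem:ranks} and \ref{lem:iso} give the first part of \eqref{pointwise}. Since $\varepsilon-\varepsilon'$ is bounded, we also have
\begin{align}
\E|\varepsilon-\varepsilon'|^4=o(1/n).\label{noranks}
\end{align}

\noindent\textbf{Step 2. Bilinear forms.}
Let $\bH_k$ and $\bH_{kl}$ be the resolvents with the indicated rows of $\bU$ removed. Put
\begin{align*}
\gamma_k=\bx\trans\bH_k\bx_k,\qquad \beta_k=(1+\bx_k\trans\bH_k\bx_k)^{-1},\qquad \beta=(1+ym)^{-1}.
\end{align*}
Both $|\beta_k|$ and $|\beta|$ are at most $|z|/\eta$. We claim that
\begin{align}
\E|\gamma_k-ym\theta_k|^8=o(n^{-2}).\label{gamma}
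\end{align}
For $l\ne k$, the Sherman--Morrison formula gives
\begin{align*}
|\gamma_k-\bx\trans\bH_{kl}\bx_k|\le C\,|\bx\trans\bH_{kl}\bx_l|\,|\bx_l\trans\bH_{kl}\bx_k|.
\end{align*}
By Lemma \ref{lem:forms}, the square of the right side has integral at most $Cn^{-2}$ over $\bx_l$. For its eighth power, we instead fix $\bx_l$ and $\bH_{kl}$ and integrate over $\bx$ and $\bx_k$. The two factors are then independent and each contributes $Cn^{-2}$, so the eighth moment is at most $Cn^{-4}$. Lemma \ref{lem:BR}, applied conditionally on $(\bx,\bx_k)$, yields
\begin{align*}
\E\big|\gamma_k-\bx\trans(\E\bH_k)\bx_k\big|^8\le Cn^{-3}.
\end{align*}
By Lemmas \ref{lem:forms} and \ref{lem:iso},
\begin{align*}
\E\big|\bx\trans(\E\bH_k-m\bI_p)\bx_k\big|^8\le Cn^{-2}\|\E\bH_k-m\bI_p\|^8=o(n^{-2}).
\end{align*}
Since $\bx\trans\bx_k=y_n\theta_k$ and $\E\theta_k^8\le Cn^{-2}$, \eqref{gamma} follows.

\medskip\noindent\textbf{Step 3. Subtracting the largest overlap.}
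Let $Z=\bx\trans\bH\bx+\tau t_*$. It differs from $\bx\trans\bH_k\bx+\tau t_{*k}$, which does not depend on $\bx_k$, by
\begin{align*}
\Delta_k=-\beta_k\gamma_k^2+\tau\,(t_k-t_k\wedge t_{*k}).
\end{align*}
The integral of $|\Delta_k|^2$ over $\bx_k$ is at most $Cn^{-2}$. Since $\tau=\beta y^2m^2$,
\begin{align*}
|\Delta_k|\le C\Big(|\beta_k-\beta|\,|\gamma_k|^2+|\gamma_k^2-y^2m^2\theta_k^2|+(\theta_k^2-1)_++t_k\wedge t_{*k}\Big).
\end{align*}
We check that each of the four terms has fourth moment $o(n^{-2})$.
\begin{itemize}
\item For the first, $\beta_k$ does not depend on $\bx$. We have $\E_{\bu}|\gamma_k|^8\le Cn^{-2}$, and $\E|\beta_k-\beta|^4\to0$ by Lemma \ref{lem:iso}.
\item For the second, factor the difference of squares. Then use the Cauchy--Schwarz inequality, \eqref{gamma}, and $\E|\gamma_k|^8+\E\theta_k^8\le Cn^{-2}$.
\item For the third, $\theta_k^2\le(|\bu|^2/p)(|\bu_k|^2/p)$ and both factors are at most $3$. Hence
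\begin{align*}
(\theta_k^2-1)_+^4\le C\theta_k^4\Big(\big||\bu|^2/p-1\big|+\big||\bu_k|^2/p-1\big|\Big).
\end{align*}
This has expectation $O(n^{-5/2})$ by \eqref{tb} and Lemma \ref{lem:forms}.
\item For the fourth, $\E(t_k\wedge t_{*k})^4\le\E t_k^2t_{*k}^2\le Cn^{-3}$ by \eqref{tb}.
\end{itemize}
Lemma \ref{lem:BR} therefore gives $\E|Z-\E(Z\mid\bx)|^4=o(1/n)$. Finally, with $\bA=\E\bH-m\bI_p$,
\begin{align*}
\varepsilon'+\tau t_*={}&\big(Z-\E(Z\mid\bx)\big)+\big(\bx\trans\bA\bx-n^{-1}\tr\bA\big)\\
&+\tau\,\E(t_*\mid\bx)+m\big(|\bx|^2-y_n\big)-n^{-1}(\tr\bH-\E\tr\bH).
\end{align*}
The second term is bounded and centered, and its variance is $o(1/n)$ because $\|\bA\|\to0$. The last three terms have fourth moments $O(n^{-2})$, by \eqref{tb}, Lemma \ref{lem:forms} and Lemma \ref{lem:iso}, respectively. Together with \eqref{noranks}, this proves \eqref{pointwise}.\qed

\subsection{Proofs of the remaining results}
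\begin{proof}[Proof of Lemma \ref{lem:gram}]
For $0<\delta<1$, let $M_\delta$ count the pairs $i<k$ with $|\theta_{ik}|>\delta$. Then $\E M_\delta=\nu_n((\delta^2,1])$. Since $|\theta_{12}|\le3$ and $\E\theta_{12}^4\le Cn^{-2}$,
\begin{align*}
\delta^6\,\E M_\delta\le\binom n2\E\theta_{12}^6\le C\delta^2+3^6\,\E M_\delta.
\end{align*}
So the last two conditions of the lemma both say that $\E M_\delta\to0$ for every $\delta$.

By Lemma \ref{lem:ranks}, $\max_{i,k}|g_{ik}-\theta_{ik}|\to0$ in probability. So \eqref{G} says that $P(M_\delta>0)\to0$ for every $\delta$, and this follows from $\E M_\delta\to0$. Conversely, conditioning on $\bu_1$ gives $P(|\theta_{12}|>\delta,|\theta_{13}|>\delta)\le C\delta^{-8}n^{-4}$. Therefore
\begin{align*}
P(M_\delta>0)\ge\frac{(\E M_\delta)^2}{\E M_\delta+(\E M_\delta)^2+C\delta^{-8}/n},
\end{align*}
by the second moment inequality, and $P(M_\delta>0)\to0$ forces $\E M_\delta\to0$.

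Under six-wise independence, $\E\theta_{12}^6$ has the same value as under complete independence, which is $O(p^{-3})$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:iff} and \ref{thm:limit}]
\textbf{Step 1. Location of the spectrum.}
Let $f\in C_c^\infty(\mR)$ satisfy $0\le f\le1$ and equal $1$ near $J_y$. Then $\Psi_{sf}=0$ for all real $s$, and $T(f)=\tr f(\brho_n)-p$ for large $n$. By Theorems \ref{thm:CW} and \ref{thm:compare}, $T(f)\to0$ in probability. But $-T(f)$ is at least the number of eigenvalues outside the support of $f$. This proves the first assertion of Theorem \ref{thm:limit}.

Under \eqref{G}, Lemma \ref{lem:gram} gives $|\int\Psi_f\,d\nu_n|\le Cn^2\E\theta_{12}^6\to0$ for every $f\in C_c^\infty(\mR)$. The same argument then works with $I_y$ in place of $J_y$. In both cases we may multiply an analytic test function by a smooth cutoff and so assume that it lies in $C_c^\infty(\mR)$. Theorem \ref{thm:iff}(i) now follows from Theorem \ref{thm:compare}.

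\medskip\noindent\textbf{Step 2. The limit law.}
Suppose that $\nu_n\to\nu$. By \eqref{numass} and $|\Psi_{sf}(t)|\le C_st^3$, we have $\int\Psi_{sf}\,d\nu_n\to\int\Psi_{sf}\,d\nu$. Let $\mu_*$ and $v_*$ be the expressions given for $\E Z_f$ and $\var Z_f$. Theorems \ref{thm:CW} and \ref{thm:compare} yield
\begin{align}
\E e^{\ii sT(f)}\to\exp\Big(\ii s\mu_*-\frac{s^2}2v_*+\int\big(e^{\ii s\phi_f}-1-\ii s\phi_f\big)d\nu\Big).\label{LK}
\end{align}
Since $|\phi_f(t)|\le Ct$, the integral is $o(s^2)$ as $s\to\infty$, by dominated convergence. The limit has modulus at most one, so $v_*\ge0$. This proves Theorem \ref{thm:limit}(i).

If \eqref{clt} holds, let $\nu$ be any subsequential limit of $\nu_n$. Comparing moduli in \eqref{LK} as $s\to\infty$ gives $v_*=\sigma_f^2$. Since $\phi_f'(0)=2yc_2(f)\ne0$, we get $\nu=0$. Lemma \ref{lem:gram} then gives Theorem \ref{thm:iff}(ii).

\medskip\noindent\textbf{Step 3. Outliers.}
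Let $(1+\sqrt y)^2<x_1<x_2$. Choose $f\in C_c^\infty(\mR)$ with $0\le f\le1$, equal to $1$ on $[-1,x_1]$ and to $0$ on $[x_2,\infty)$. By \eqref{phi}, $\phi_f(t)=f(\lambda_+(t))-1$ for $yt>1$, and $\phi_f(t)=0$ otherwise. Theorem \ref{thm:compare} gives
\begin{align*}
p-\tr f(\brho_n)\tod\int_{(1/y,1]}(1-f\circ\lambda_+)\,d\cN.
\end{align*}
The left side lies between the numbers of eigenvalues above $x_2$ and above $x_1$. The function $\lambda_+$ is continuous and strictly increasing on $[1/y,1]$. Theorem \ref{thm:limit}(ii) follows by letting $x_1\uparrow x_2=\lambda_+(t)$, and then $x_2\downarrow x_1=\lambda_+(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
(i) It suffices to show that every product of one to five distinct signs in \eqref{ex5} has mean zero. For an odd number of signs, average over $e$. For two signs, average over $a$, using $j_1+j_2\ne0$. For four signs, average over $a$ unless $j_1+j_2+j_3+j_4=0$. In that case average over $b$, using
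\begin{align*}
j_1^3+j_2^3+j_3^3+j_4^3=(j_1+j_2)(j_1+j_3)(j_2+j_3)\ne0.
\end{align*}
So the features are five-wise independent and uniform on $[-\sqrt3,\sqrt3]$.

The entrywise product of two independent sign vectors has the law of one such vector. Let $(a,b,e)$ be its parameters and put $\Sigma=\sum_j(-1)^{\Tr(aj+bj^3)}$. Given the signs, $\theta_{12}$ is an average of $p$ independent bounded variables. Its conditional mean is $\pm3\Sigma/(4p)$, because $(\E V_j)^2=3/4$. By Hoeffding's inequality, it is within $p^{-1/4}$ of this mean except with probability $o(n^{-2})$.

With probability $p^{-2}$ we have $a=b=0$ and $\Sigma=p$. If $b=0\ne a$, then $\Sigma=0$. If $b\ne0$, then $\Tr(x)=\Tr(x^2)$ gives
\begin{align*}
\Sigma^2=\sum_{h\in\mF}(-1)^{\Tr(ah+bh^3)}\sum_{j\in\mF}(-1)^{\Tr(j^2(bh+b^2h^4))}\le4p,
\end{align*}
because $bh+b^2h^4$ has at most four roots. Since $\binom n2p^{-2}\to1/(2y^2)$, the measures $\nu_n$ have the stated limit.

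The remaining claims follow from Theorem \ref{thm:limit} with $\phi_{x^2}(t)=2y^2t$, $\phi_{\log}(t)=\log(1-y^2t)$ and $\lambda_+(9/16)=7/3+7y/4$. The two limit laws have nonzero L\'evy measures, so they are not Gaussian.

(ii) Three-wise independence follows as in (i). Let $\mathbf E$ be the $n\times p$ matrix of signs. The data matrix divided by $\sqrt n$ equals $\sqrt{3/(4n)}\,\mathbf E+\bB$. Given $\mathbf E$, the entries of $\sqrt n\,\bB$ are independent, centered and bounded. Hence $\|\bB\|\le C$ with probability tending to one \citep[Theorem 4.4.5]{Ver}.

The characters of $\mF$ are orthogonal. So the eigenvalues of $\mathbf E\trans\mathbf E$ are $pM_a$, $a\in\mF$, where $M_a$ counts the observations with parameter $a$. For each $r$, the proportion of $a$ with $M_a\ge r$ converges in probability to the corresponding tail of the Poisson law with mean $1/y$, which is positive. Thus a positive proportion of the singular values of the scaled data matrix exceed any given constant.

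By Lemma \ref{lem:ranks}, this matrix differs from the matrix with rows $\kappa\bs_i$ by $o_P(\sqrt n)$ in Frobenius norm. The Hoffman--Wielandt inequality for singular values completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:improved}]
Let $\bW=(3n\bK_n-2(n+1)\brho_n)/(n-2)$. It has unit diagonal, and
\begin{align*}
\tbrho_n-\brho_n=\frac1n(\brho_n-\bI_p)-\frac1n(\bW-\bI_p).
\end{align*}
For two independent features, Spearman's and Kendall's coefficients are centered. Their variances and their covariance are, respectively \citep{Dan},
\begin{align*}
\frac1{n-1},\qquad \frac{2(2n+5)}{9n(n-1)},\qquad \frac{2(n+1)}{3n(n-1)}.
\end{align*}
Hence each off-diagonal entry of $\bW$ has second moment $2/((n-1)(n-2))$. It follows that $\E\|\bW-\bI_p\|_F^2\le C$ and $\E\|\tbrho_n-\brho_n\|_F^2\le C/n$. This proves the first assertion, and allows us to cut off $f$ as before. By Taylor's formula and \eqref{HS},
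\begin{align*}
\widetilde T(f)-T(f)=\frac1n\tr\big(f'(\brho_n)(\brho_n-\bI_p)\big)
+O\Big(\frac{\sqrt p}n\|\bW-\bI_p\|_F+\|\tbrho_n-\brho_n\|_F^2\Big).
\end{align*}
The error tends to zero in probability. The main term has the stated limit, because $T((x-1)f')$ is tight by Theorems \ref{thm:iff} and \ref{thm:limit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tests}]
Part (i) follows from Theorems \ref{thm:iff} and \ref{thm:improved}. By Theorem \ref{thm:improved}, the two standardized $\ell_2$ statistics have the same limits. Since $\phi_{x^2}$ is linear, Theorem \ref{thm:limit} shows that every subsequential limit has mean $0$ and variance $1$. Cantelli's inequality gives (ii).

For (iii), \eqref{exl2} shows that the standardized limit is a centered Gaussian variable plus $\frac98z_\alpha(M-\lambda)$, where $\lambda=\E M=1/(8z_\alpha^2)\le1/9$. On $\{M\ge1\}$ the second summand is at least $z_\alpha$. So the limiting rejection probability is at least
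\begin{align*}
\frac{1-e^{-\lambda}}2\ge\frac{17}{36}\lambda\ge\frac1{17z_\alpha^2}.\tag*{\qedhere}
\end{align*}
\end{proof}

\appendix
\section{Auxiliary lemmas}
\begin{lem}\label{lem:forms}
Let $\bu$ be admissible and $\bx=\bu/\sqrt n$. For non-random $\mathbf c\in\mC^p$ and $\bA\in\mC^{p\times p}$, and $r\ge4$,
\begin{gather*}
\E|\mathbf c\trans\bx|^r\le C_r|\mathbf c|^rn^{-2},\qquad \E(|\bx|^2-y_n)^4\le Cn^{-2},\\
\E\bx\trans\bA\bx=n^{-1}\tr\bA,\qquad \var(\bx\trans\bA\bx)\le Cn^{-2}\|\bA\|_F^2.
\end{gather*}
Suppose that the $j$th entries of $\ba$ and $\bb$ are real functions of the $j$th coordinate of $\bu$, bounded by $d_1/\sqrt n$ and $d_2/\sqrt n$. Then
\begin{align*}
\var(\ba\trans\bA\bb)\le Cd_1^2d_2^2\|\bA\|^2/n.
\end{align*}
\end{lem}
\begin{proof}
Since $|\bx|\le C$, the first bound reduces to $r=4$. Every expectation in the lemma then involves at most four coordinates at a time, so we may assume that the coordinates are independent. The first line is the usual fourth moment bound for independent sums.

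If $\ba$ and $\bb$ are centered, then $a_jb_k$ and $a_{j'}b_{k'}$ are uncorrelated unless $\{j,k\}=\{j',k'\}$. This bounds the variance by $Cd_1^2d_2^2\|\bA\|_F^2/n^2$. In general, centering produces two additional linear forms, each with variance at most $Cd_1^2d_2^2p\|\bA\|^2/n^2$.
\end{proof}

\begin{lem}\label{lem:BR}
Let $Z,\Delta_1,\ldots,\Delta_M$, with $M\le n$, be bounded functions of independent variables $\zeta_0,\ldots,\zeta_M$. Suppose that $Z-\Delta_k$ does not depend on $\zeta_k$, and that the integral of $|\Delta_k|^2$ over $\zeta_k$ alone is at most $Cn^{-2}$. Then, for $r\ge2$,
\begin{align*}
\E|Z-\E(Z\mid\zeta_0)|^r\le C_r\Big(n^{-r/2}+\sum_k\E|\Delta_k|^r\Big).
\end{align*}
\end{lem}
\begin{proof}
Let $\E_k$ condition on $\zeta_0,\ldots,\zeta_k$. The martingale differences of $Z$ are $d_k=(\E_k-\E_{k-1})\Delta_k$. They satisfy $\E_{k-1}|d_k|^2\le Cn^{-2}$ and $\E|d_k|^r\le2^r\E|\Delta_k|^r$. Now apply the inequality of \cite{Bur},
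\begin{align*}
\E\Big|\sum_kd_k\Big|^r\le C_r\,\E\Big(\sum_k\E_{k-1}|d_k|^2\Big)^{r/2}+C_r\sum_k\E|d_k|^r.\tag*{\qedhere}
\end{align*}
\end{proof}

\begin{lem}\label{lem:ranks}
Let $\bu_1,\ldots,\bu_M$, with $M\in\{n-1,n\}$, be independent vectors whose coordinates are uniform on $[-\sqrt3,\sqrt3]$. Put
\begin{align*}
\delta_n=\frac1n+\max_{j\le p}\ \sup_{|s|\le\sqrt3}\Big|\frac{\sqrt3}M\sum_{k=1}^M\sign(s-u_{kj})-s\Big|.
\end{align*}
Then $\delta_n$ is bounded and $\E\delta_n^2\to0$.
\end{lem}
\begin{proof}
The supremum is at most $2\sqrt3$ times the Kolmogorov distance between the empirical and true distributions of the $j$th coordinate. By the Dvoretzky--Kiefer--Wolfowitz inequality, that distance exceeds $s$ with probability at most $2e^{-2Ms^2}$. Take a union bound over $j$.
\end{proof}

\begin{lem}\label{lem:iso}
Fix $z\in\mC^+$ and use the notation of Section 6.3. Then $\E|\tr\bH-\E\tr\bH|^4\le Cn^2$. Uniformly in $k$ and in the admissible laws,
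\begin{align*}
\|\E\bH-m\bI_p\|+\|\E\bH_k-m\bI_p\|+\E|\beta_k-\beta|^4\to0.
\end{align*}
\end{lem}
\begin{proof}
We use the standard resolvent argument, as in \cite{BZ}. From $\bH=\bH_k-\beta_k\bH_k\bx_k\bx_k\trans\bH_k$ we get $|\tr\bH-\tr\bH_k|\le C$ and $\|\E\bH-\E\bH_k\|\le C/n$. Lemma \ref{lem:BR}, applied to $n^{-1}\tr\bH$, gives the first claim.

Put $\bar\beta=(1+n^{-1}\E\tr\bH)^{-1}$, so that $|\bar\beta|\le|z|/\eta$. The first claim and Lemma \ref{lem:forms} give $\E|\beta_k-\bar\beta|^2\le C/n$. Consider the identity
\begin{align*}
\bI_p+z\bH=\sum_k\beta_k\bx_k\bx_k\trans\bH_k.
\end{align*}
For non-random unit vectors $\ba,\bb\in\mC^p$, we have $\E|\ba\trans\bx_k\bx_k\trans\bH_k\bb|^2\le Cn^{-2}$. So replacing every $\beta_k$ by $\bar\beta$ changes the expectation of the right side by $O(n^{-1/2})$ in norm. Hence $\|\bI_p-(\bar\beta-z)\E\bH\|\le Cn^{-1/2}$. Since $\Im\bar\beta\le0$, we have $|\bar\beta-z|\ge\eta$, and
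\begin{align*}
\|\E\bH-(\bar\beta-z)^{-1}\bI_p\|\le Cn^{-1/2}.
\end{align*}
Taking traces shows that every limit point of $p^{-1}\E\tr\bH$, along any sequence of admissible laws, solves \eqref{mp} and lies in $\mC^+$. It therefore equals $m$. Thus $\bar\beta\to\beta$, and the remaining claims follow.
\end{proof}

\begin{lem}\label{lem:phi}
For each $t\in[0,1]$, the map $f\mapsto\phi_f(t)$ is integration against a finite signed measure on $J_y$ of total mass zero, and \eqref{series} holds. For $z\in\mC^+$ and $f(x)=\log(x-z)$,
\begin{align*}
\phi_f(t)=\log\big(1+q_0(z)-t\tau(z)\big)-\log\big(1+q_0(z)\big).
\end{align*}
\end{lem}
\begin{proof}
Put $s=yt$. The fraction in \eqref{phi} equals $1+2\sum_{l\ge1}s^l\cos2l\vartheta$ for $s<1$, which gives \eqref{series} in that case. It equals $-1-2\sum_{l\ge1}s^{-l}\cos2l\vartheta$ for $s>1$, and vanishes almost everywhere for $s=1$.

Write $x=1+y+\sqrt y\,(\zeta+1/\zeta)$. Then $P_l(x)=\zeta^l+\zeta^{-l}$ is a polynomial of degree $l$, and $\lambda_\pm(t)$ correspond to $\zeta=\pm\sqrt s$. In all three cases, substitution in \eqref{phi} gives $0$ for constants and for $P_l$ with $l$ odd, and gives $2s^l$ for $P_{2l}$ with $l\ge1$. This proves the first assertions.

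For large $|z|$, we have $z-x=(\sqrt y/w)(1-w\zeta)(1-w/\zeta)$. So $\log(x-z)$ equals a constant minus $\sum_{l\ge1}w^lP_l(x)/l$, uniformly on $J_y$. Hence $\phi_f(t)=\log(1-sw^2)$. By \eqref{mw}, $1-sw^2=(1+q_0-t\tau)/(1+q_0)$. Both sides of the claimed identity are analytic on $\mC^+$, so it holds throughout.
\end{proof}

\end{document}
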